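# A Short Proof of Local Structure Recovery for Chain Graphs

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that, when $C$ separates $A$ from the remaining vertices of a chain graph, the edges meeting $A$ can be recovered from the margin on $A\cup C$. One argument, made directly from the definition of $c$-separation, covers all these edges, and the recovery of complexes follows.

## 1. Introduction

Chain graphs (CGs) describe conditional independence by directed and undirected edges, and they include directed acyclic graphs (DAGs) as a special case [1, 2]. Their independences can be read off by moralization or, equivalently, by $c$-separation [3, 4]. Marginalization can remove every separator of a nonadjacent pair and so create a spurious edge. Conditions that confine the search for separators to part of the graph were given for DAGs in [5, 6], with a simplified proof of the main theorem of [5] in [7], and for CGs in [8]. Recent work treats latent variables, selection bias, and cycles [9, 10]. Zhao, Luo, and Xi [11] considered a CG whose vertices are partitioned into $A$, $B$, and $C$, with $C$ separating $A$ from $B$. Their main result [11, Theorems 2 and 3] is that marginalizing over $B$ creates no spurious edge with an end in $A$.

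In this paper, we prove that result at full strength in three short paragraphs, without using any earlier theorem. We order the vertices by height and condition on all other observed vertices up to the height of the given pair. Striking out the head-to-head sections of a supposed open route then gives a contradiction. Neither the local Markov property nor the moralization theorem is needed.

The definitions are in Section 2 and the proofs are in Section 3. Section 4 compares the argument with earlier ones and identifies the ideas it borrows.

## 2. Notation and Definitions

Let $\mathcal G$ be a finite simple graph on a vertex set $V$, each edge being a line $u-v$ or an arrow $u\to v$. A *route* is a sequence of vertices in which consecutive ones are adjacent. Vertices may repeat. A route is *descending* if each step follows a line or follows an arrow forwards. The graph is a *CG* if no closed descending route contains an arrow.

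A *height function* is an integer-valued function $h$ on $V$ such that

$$h(u)=h(v)\ \text{ if } u-v,\qquad h(u)<h(v)\ \text{ if } u\to v. \tag{1}$$

Every CG has one. Let $h(v)$ be the size of the set of vertices with a descending route to $v$, including $v$ itself. This set is unchanged along a line. Along an arrow $u\to v$ it loses nothing and gains $v$.

The arrows of a route cut it into *sections*, the maximal subroutes that contain only lines. A section may be a single vertex, and $h$ is constant on each section. A section $\sigma$ is *head-to-head* if it occurs in the route as $\to\sigma\leftarrow$. The first and last sections are never head-to-head. Two consecutive sections cannot both be head-to-head, since the arrow between them points into only one.

Let $S$ be a set containing neither end of a route. The route is *open given $S$* if every head-to-head section meets $S$ and no other section does. Two vertices, or two disjoint sets, lying outside $S$ are *$c$-separated by $S$* if no route between them is open given $S$. This is the criterion of [4], as used in [11]. A route consisting of a single edge is always open.

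A *complex* is an induced path $a\to a_1-\cdots-a_k\leftarrow c$ with $k\ge1$. Its *parents* are $a$ and $c$.

**Example 1.** Consider the CG whose edges are

$$a\to u-v\leftarrow w,\qquad u\to b\to c,\qquad w\to c,\qquad a\to z\leftarrow c.$$

One height function is $h(a)=h(w)=0$, $h(u)=h(v)=1$, $h(b)=2$, $h(c)=3$, $h(z)=4$. The route $a\to u-v\leftarrow w\to c$ is open given $\{u\}$ but not given $\{u,w\}$.

## 3. Local Recovery from the Marginal Distribution

Throughout this section, $V$ is the disjoint union of $A$, $B$, and $C$, the variables in $B$ are unobserved, and

$$A \text{ and } B \text{ are } c\text{-separated by } C. \tag{2}$$

This is the assumption written $A\perp\!\!\!\perp B\mid C$ in [11]. As there, statements about distributions are understood under faithfulness, so conditional independence coincides with $c$-separation. Since a single edge is open, (2) implies that no edge joins $A$ to $B$.

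We begin with edges. The equivalence of (i) and (ii) below is [11, Theorem 2] when $c\in A$, and [11, Theorem 3] when $c\in C$.

**Theorem 2.** *For distinct vertices $a\in A$ and $c\in A\cup C$, the following are equivalent:*

*(i) some subset of $A\cup C$ $c$-separates $a$ and $c$;*

*(ii) some subset of $V$ $c$-separates $a$ and $c$;*

*(iii) $a$ and $c$ are not adjacent.*

*When they hold, for any height function $h$ and $t=\max\{h(a),h(c)\}$, a separator is*

$$S=\{x\in A\cup C: h(x)\le t\}\setminus\{a,c\}. \tag{3}$$

*Proof.* Clearly (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Assume (iii), and suppose that a route $\rho$ from $a$ to $c$ is open given $S$. By (1), a highest section of $\rho$ is either an end section or a head-to-head section. It therefore meets $\{a,c\}\cup S$, and so $h\le t$ on all of $\rho$.

Strike out the head-to-head sections of $\rho$. The remaining entries are outside $S$ and have height at most $t$, so they lie in $\{a,c\}\cup B$. The first is $a$ and the last is $c$. Hence some remaining entry $a$ is followed directly by a remaining entry $y\in\{c\}\cup B$. At most one section was struck out between them, so the piece $\pi$ of $\rho$ from this $a$ to $y$ is either a single edge or has the form $a\to\sigma\leftarrow y$ for a section $\sigma$.

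If $y=c$, then $\pi$ is not an edge, so $\sigma$ is higher than both $a$ and $c$, contrary to $h\le t$. If $y\in B$, then $\pi$ meets $C$, because no edge joins $A$ to $B$. It can do so only in $\sigma$, so $\pi$ is open given $C$, contrary to (2). $\square$

Thus the marginal distribution of $A\cup C$ decides every edge with an end in $A$. If a height function is known beforehand, for instance from a time order, then (3) decides each such edge by a single test.

**Example 1 (continued).** Condition (2) holds for $A=\{a\}$, $B=\{b\}$, and $C=\{c,u,v,w,z\}$. The parent set $\{b,w\}$ of $c$ separates $a$ from $c$, but $b$ is unobserved. Formula (3) gives the observed separator $\{u,v,w\}$.

The theorem does not extend to pairs inside $C$. The vertices $u$ and $c$ are separated by $\{b,w\}$, but the route $u\to b\to c$ is open given every set of other observed vertices.

We turn to complexes. Following [11], a complex $(a,a_1,\dots,a_k,c)$ is *determined* from the margin if some $S\subseteq A\cup C$ separates $a$ and $c$ while neither $S\cup\{a_1\}$ nor $S\cup\{a_k\}$ does. The next statement contains [11, Theorems 4 and 5].

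**Theorem 3.** *Suppose that a complex $(a,a_1,\dots,a_k,c)$ has at most one vertex outside $A$, or has both parents in $A$. Then $a,a_1,a_k,c\in A\cup C$, and the complex is determined from the margin on $A\cup C$.*

*Proof.* Each of the four vertices is in $A$ or adjacent to a vertex of $A$, so none is in $B$. The parents are nonadjacent and at least one is in $A$. By Theorem 2, some $S\subseteq A\cup C$ separates them. For every $i$, the complex itself is a route that is open given $S\cup\{a_i\}$. $\square$

Under the first hypothesis every edge of the complex has an end in $A$, and under the second both arrows do. Theorem 2 therefore also confirms that these edges are present.

**Example 1 (continued).** For the complex $a\to z\leftarrow c$, the set $\{u,v,w\}$ separates the parents, and adding $z$ connects them. So the argument also works with only one parent in $A$, provided the four vertices are observed.

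## 4. Discussion

The recovery theorems are due to Zhao, Luo, and Xi [11]. The contribution here is the proof, which draws on three familiar ideas.

- For $B=\emptyset$, the set (3) is the conditioning set of the pairwise Markov property for an ordered chain [2]. The separator in [11, Theorem 3] is similar, with ancestors in place of heights.
- The sentence about a highest section replaces the standard argument that an open route cannot leave the ancestors of its ends and of the conditioning set. Compare [7, Lemma 2.3] and case (2) of the proof of [11, Theorem 3].
- The pieces $a\to\sigma\leftarrow y$ are the ones that moralization turns into edges [1, 4]. They also appear in [11] and in the Markov blanket theorem of [12].

The saving can be seen against the three closest arguments we know.

The proof in [11] treats $c\in A$ and $c\in C$ with different separators. For $c\in A$ it invokes the local Markov property. For $c\in C$ it divides routes into three cases, according to whether they leave the ancestors of the pair and, if not, how they begin. Routes that return to $a$, such as $a\to u\leftarrow a\cdots$, need a small further step in its subcase (1.2). Here there is one separator and no classification of routes, and returns to $a$ need no special treatment.

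The simplified proof in [7] concerns separation trees of DAGs and does not cover undirected edges. It relies on four lemmas from [5] and on the local Markov property. The proof of Theorem 2 uses no auxiliary lemma.

A short derivation can also be assembled from published results. One takes the neighbours of $a$ in the moral graph of the smallest ancestral set containing $a$ and $c$, as in the separator algorithm of [12]. One must still check that neither $c$ nor a vertex of $B$ is among these neighbours, which corresponds to the last paragraph of our proof. That derivation also needs the equivalence of moralization and $c$-separation [3, 4], once to translate (2) and once to translate the conclusion back. The first two paragraphs of our proof replace both the auxiliary graphs and that theorem.
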